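\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\method}{\textsc{PriceTree}}
\newcommand{\memaudit}{\textsc{MemAudit}}
\newcommand{\ground}{\mathcal{U}}
\newcommand{\mat}{\mathcal{M}}
\newcommand{\grid}{\mathcal{L}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rs}{\rho_\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OL}{O_{\mathrm{light}}}

\title{\method:\\
An Optimal One-Pass Writer for Submodular Memory Selection\\
under a Matroid and Storage Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
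\maketitle

\begin{abstract}
An agent with bounded memory has to decide what to keep while its history is still arriving. The \memaudit\ protocol scores such a writer against the offline optimum of a monotone submodular objective under two constraints: a storage budget and one representation per experience. We determine how much of that optimum a one-pass writer can guarantee when candidates arrive in arbitrary order. The answer is $\rs=\max_{x\ge0}(1-e^{-x})/(1+x)=0.3178\ldots$ Our writer, \method, attains $\rs-\varepsilon$ for every monotone submodular function under any matroid intersected with a knapsack. It allows arbitrarily large items, returns an exactly feasible store, and uses polynomial time and near-linear memory. The same ratio holds under any fixed number of knapsacks if items are small or budgets may be exceeded by a factor $1+\varepsilon$. Hajiaghayi, Mittal, and Monemizadeh recently showed that $\rs$ cannot be beaten even under a partition matroid alone, so adding budgets costs nothing in the optimal ratio. The proof uses Blackwell approachability to build one fractional summary that satisfies a Lagrangian guarantee at all storage prices simultaneously.
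\end{abstract}

\section{Introduction}

Long-running LLM agents accumulate more experience than they can store, and each experience can be kept in several forms with different sizes and contents. Bhargava and Sobral Barrento \cite{memaudit} model this choice as a finite \emph{package}. A store must fit a budget and may hold at most one representation of each experience. Its value is monotone submodular, and a writer is scored by its fraction of the exact package optimum.

That optimum sees the whole package at once, whereas a writer sees one candidate at a time and must discard most of them. To interpret the score, one needs to know how large a fraction any writer can guarantee. The reference writer of \cite{memaudit} guarantees $(1-\varepsilon)/4$ if all representations of an experience arrive together and none costs more than half the budget. Summaries and revised forms of an experience are often produced much later, so we allow any arrival order. The problem is then one-pass submodular maximization under a matroid and a knapsack.

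Each constraint is now understood separately. The optimal one-pass ratio is $1/2$ for a knapsack and $\rs\approx0.3178$ for a matroid \cite{flnsz,hmm}. The standard way to combine the two discards candidates of low value per unit cost and runs a matroid algorithm on the rest. This loses part of the optimum for every budget. One might instead run a separate algorithm for each price of storage. However, runs at adjacent prices can end far above and far below the budget, and splicing their outputs can lose value because they overlap. We avoid this loss by building one summary that works for every price.

\paragraph{Contributions.}
(i) We give a one-pass $(\rs-\varepsilon)$-approximation under a matroid and a knapsack, with no restriction on large items. (ii) We obtain the same ratio for any fixed number of budgets, with small items or $(1+\varepsilon)$ slack. This covers systems that limit words, index slots, and metadata at the same time. (iii) Together with the lower bound of \cite{hmm}, these results identify $\rs$ as the optimal one-pass package ratio. (iv) We show that a bounded number of guesses about the optimum is enough to steer one run toward all of its Lagrangian guarantees.

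\paragraph{Relation to optimal streaming for a single constraint.}
The closest work is that of Hajiaghayi, Mittal, and Monemizadeh \cite{hmm}. They prove that the matroid ratio $\rs$ of Feldman et al.\ \cite{flnsz} is optimal, and they give a $(1/2-\varepsilon)$-approximation for a knapsack. Their main theorems treat the two constraints separately. We use their lower bound as a black box and supply the matching algorithm for the intersection. We know of no earlier one-pass algorithm that reaches $\rs$ there.

\section{Streaming Packages}\label{sec:package}

Let $\ground$ be a set of $n$ candidates, and let $F:2^\ground\to\mathbb{R}_{\ge0}$ be monotone and submodular with $F(\emptyset)=0$. We write $F(u\mid X)=F(X\cup\{u\})-F(X)$ and use the same notation for other set functions. Let $\mat$ be a matroid on $\ground$. There are $d$ budgets, each scaled to $1$, and candidate $u$ has cost $c(u)\in\mathbb{R}^d_{\ge0}$. A store $X$ is \emph{feasible} if
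\[
X\text{ is independent in }\mat
\qquad\text{and}\qquad
c(X)=\sum_{u\in X}c(u)\le\one .
\]
Let $\opt$ be the largest value of a feasible store. A \memaudit\ package is the special case in which $d=1$, $F$ is concave-over-modular coverage, and $\mat$ is the partition matroid that allows one candidate per experience.

\begin{definition}[One-pass writer]
A one-pass writer knows an upper bound $K$ on the number of candidates in a feasible store. Candidates arrive with their costs in an arbitrary order that is fixed in advance. The writer may query $F$ and $\mat$ on sets formed from retained candidates and the current one. At the end it outputs a set of retained candidates. Its memory is what it retains between arrivals.
\end{definition}

Candidates that are infeasible on their own are ignored. The multilinear extension $\bar F(y)$ is the expected value of $F$ on a set containing each $u$ independently with probability $y_u$. The polytope $P(\mat)$ is the convex hull of the indicator vectors of independent sets, and $\mat/X$ denotes contraction by $X$. Costs extend linearly to fractional vectors.

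\section{The Optimal One-Pass Ratio}\label{sec:results}

Let $L=1.146\ldots$ be the positive solution of $e^L=2+L$. Then
\[
\rs=\max_{x\ge0}\frac{1-e^{-x}}{1+x}=\frac{1-e^{-L}}{1+L}=\frac1{2+L}<\frac13 .
\]

\begin{theorem}[One budget]\label{thm:one}
Fix $\varepsilon>0$. Let $d=1$, and let $c_{\min}>0$ be a known lower bound on the costs. There is a randomized polynomial-time one-pass writer whose output $X$ is feasible and satisfies
\[
\E F(X)\ge(\rs-\varepsilon)\,\opt .
\]
It retains $O_\varepsilon\bigl(K\log(2K)\log(2/c_{\min})\bigr)$ candidates and numbers.
\end{theorem}

For positive integer costs and an unscaled budget $B$, the last factor is $\log(2B)$.

\begin{theorem}[Several budgets]\label{thm:many}
Fix $d\ge1$ and $\varepsilon>0$. There is a randomized polynomial-time one-pass writer that retains $O_{d,\varepsilon}(K\log(2K))$ candidates and numbers and outputs an independent set $X$ with
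\[
c(X)\le(1+\varepsilon)\one,
\qquad
\E F(X)\ge(\rs-\varepsilon)\,\opt .
\]
If every cost coordinate is at most a suitable positive constant depending only on $d$ and $\varepsilon$, the output can also be made feasible.
\end{theorem}

The matching lower bound is the following result.

\begin{theorem}[{\cite[Theorem 1.1]{hmm}}]\label{thm:hard}
For every $\varepsilon>0$, every randomized single-pass algorithm using $k\operatorname{polylog}(n)$ bits has instances of arbitrarily large rank $k$ on which its output $X$ satisfies $\E F(X)<(\rs+\varepsilon)\opt$. This holds for unweighted coverage under a partition matroid with all capacities equal to one.
\end{theorem}

\begin{corollary}[Optimal package ratio]\label{cor:tight}
Consider \memaudit\ packages with positive integer costs, budget $B$, and values of polylogarithmic bit length, presented in arbitrary order. The supremum of the expected package ratios that one-pass writers with $K\operatorname{polylog}(nB)$ bits can guarantee is exactly $\rs$.
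\end{corollary}

\begin{table}[h]
\centering
\small
\caption{One-pass guarantees for monotone submodular objectives, omitting $\varepsilon$ terms.}
\begin{tabular}{llll}
\toprule
Constraint & Restrictions & Ratio & Source\\
\midrule
One knapsack & -- & $1/2$, optimal & \cite{hmm}\\
Matroid & -- & $\rs$, optimal & \cite{flnsz,hmm}\\
$d$ knapsacks & -- & $1/(1+2d)$ & \cite{yu}\\
Partition matroid and knapsack & grouped order, costs $\le1/2$ & $1/4$ & \cite{memaudit}\\
\midrule
Matroid and knapsack & -- & $\rs$, optimal & Theorem~\ref{thm:one}\\
Matroid and $d$ knapsacks & fixed $d$, small items or slack & $\rs$, optimal & Theorem~\ref{thm:many}\\
\bottomrule
\end{tabular}
\end{table}

The next two sections define the writer and state the steps of its analysis. All proofs are in Appendix~\ref{app:proofs}.

\section{The \method\ Writer}\label{sec:writer}

We assume here that $F$ is scaled so that $\opt\le1$. The proofs of the theorems guess the scale. There are three accuracy parameters $\delta\gg\eta\gg\sigma$, chosen in this order, with $1/\eta\ge2$ an integer. They depend only on $d$ and $\varepsilon$. For a store $O$ and $o\in O$, let $O_{<o}$ be the set of members of $O$ that arrive before $o$.

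\begin{definition}[Plan]\label{def:plan}
A plan consists of a cost scale $\theta\in(0,1]$, a vector $b\in[0,2]^d$, a value cap $\zeta>0$, and $h\ge0$ slots, where $(h+1)\zeta\le\sigma$. Slot $i$ has a cost cap $\kappa_i\in\mathbb{R}^d_{\ge0}$ and a probability $p_i$. Either every $p_i$ is $1$, or exactly two are $1/2$ and the rest are $1$. Put $\bar c=c/\theta$, and call $u$ \emph{small} if $\|\bar c(u)\|_\infty\le\sigma$.

A feasible store $O$ \emph{fits} the plan if it splits into \emph{heavy} elements $o_1,\dots,o_h$, listed in arrival order, and a set $\OL$ of small \emph{light} elements, such that
\[
c(o_i)\le\kappa_i\ \ \forall i,\qquad
\bar c(\OL)\le b,\qquad
F(o\mid O_{<o})\le\zeta\ \ \forall o\in\OL .
\]
\end{definition}

The writer runs a small family of plans in parallel. We describe the run for one plan. Put $m=1/\eta$, $\nu=\zeta/K$, and $\xi=\zeta\nu$.

\paragraph{States.}
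A state $S=(A,X)$ has a list $X=(x_1,x_2,\dots)$ of at most $h$ \emph{stand-ins} for heavy elements and a set $A$ of \emph{copies}. A copy $e$ records a small candidate $u_e$, a label $v_e\in[\nu,\zeta]$, and a probability $p_e\le1/m$. A candidate may have several copies. The label mass of $A$ is $v(A)=\frac1m\sum_{e\in A}v_e$.

Activate each copy $e$ with probability $p_e$ and each stand-in $x_i$ with probability $p_i$, all independently. Let $R(S)$ be the set of activated candidates, and put
\[
a_S(u)=\E\,F(u\mid R(S)).
\]
The writer estimates $a_S(u)$ by sampling. An estimate $\tilde a$ is \emph{accurate} if $|\tilde a-a_S(u)|\le\xi$.

\paragraph{Price potentials.}
Treat copies of the same candidate as parallel elements of $\mat$. Call a set of copies \emph{$j$-colorable} if it splits into $j$ independent sets. Define
\[
\omega_j=\Bigl(1+\frac Lm\Bigr)^{j-m-1},\qquad
\gamma_j=\omega_{j+1}-\omega_j=\frac Lm\,\omega_j,\qquad
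\Gamma=\sum_{j=1}^m\gamma_j=1-\Bigl(1+\frac Lm\Bigr)^{-m},
\]
and $\alpha=(1+L)/\Gamma$. Then $3<\alpha<4$ and $1/\alpha=\rs-O(\eta)$.

For a price vector $\lambda\in\mathbb{R}^d_{\ge0}$, give copy $e$ the weight $\frac1m(\alpha v_e-\lambda\cdot\bar c(u_e))_+$. Let $W_j^\lambda(A)$ be the largest weight of a $j$-colorable subset of $A$, with $W_0^\lambda=0$. Put
\[
\Psi^\lambda(A)=\sum_{j=1}^m\gamma_jW_j^\lambda(A).
\]
By the matroid union theorem, $W_j^\lambda$ is a weighted matroid rank function. It is therefore monotone, submodular, and computable in polynomial time \cite{schrijver}.

We use the price grid $\grid=\{0,\eta,2\eta,\dots,\Lambda\}^d$ with $\Lambda=16+1/\eta$, and the constants
\[
N=|\grid|,\qquad P=32d+10,\qquad D=N(2d\Lambda+8P+10),\qquad \beta=\frac{\eta^2}{10D}.
\]

\paragraph{The tree.}
The writer grows a tree. Each node is a state together with a position in the stream, and the root is the empty state at the first candidate. Each node with $v(A)\le P$ starts all of the following phases in parallel, each from its own copy of the node's state. A phase \emph{passes} a candidate when it moves on to the next one.

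\begin{enumerate}[leftmargin=*]
\item \emph{One pricing phase for each $q\in(\beta\mathbb{Z}\cap[0,1])^{\grid}$.} Let $u$ be the current candidate. If $u$ is not small, pass it. Otherwise take an estimate $\tilde a$ of $a_S(u)$ in the phase's current state, and put $v=\min\{\zeta,\tilde a\}$. If $v<\nu$, pass $u$. Otherwise form a copy $e$ of $u$ with $v_e=v$ and $p_e=v/(m\tilde a)$, and test whether
\begin{equation}\label{eq:test}
\sum_{\lambda\in\grid}q_\lambda\Bigl(\Psi^\lambda(e\mid A)-\frac vm\Bigr)>0 .
\end{equation}
If the test fails, pass $u$. If it succeeds, add $e$ to $A$ and consider $u$ again. As soon as the phase has added label mass at least $\zeta$, it stops and creates a child node at the current candidate.

\item \emph{One search phase for each $\tau\in\zeta\mathbb{Z}\cap[-\zeta,1]$, if the node has $i-1<h$ stand-ins.} The state $S$ stays fixed. The phase builds a list, appending $u$ if $c(u)\le\kappa_i$, the estimate of $a_S(u)$ is at least $\tau$, and the list stays independent in $\mat$. Each appended $u$ creates a child node at the current candidate, with $x_i=u$. The phase stops when the list has $h$ members.
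\end{enumerate}

The tree has depth at most $(P+1)/\zeta+h$. Each node has at most $(1+1/\beta)^N+h(2+1/\zeta)$ children, and each state has at most $(P+1)mK/\zeta$ copies. The whole tree therefore holds $O_{d,\delta,\zeta}(K)$ candidates and numbers.

\paragraph{Fractional output.}
At the end of the stream, consider each node whose stand-ins form an independent set $X$ of $h$ distinct candidates. For $z\in[0,1]^A$, write
\[
v(z)=\frac1m\sum_ez_ev_e,\qquad
\bar c(z)=\frac1m\sum_ez_e\bar c(u_e),\qquad
y(z)_u=\sum_{e:\,u_e=u}z_ep_e .
\]
Let $\mathcal{Z}$ be the convex hull of the subsets of $A$ that are $m$-colorable in $\mat/X$. Copies of stand-ins count as loops. The writer solves
\begin{equation}\label{eq:lp}
\max_{z\in\mathcal{Z}}\ \ \alpha v(z)-\Lambda\,\bigl\|(\bar c(z)-b)_+\bigr\|_1 ,
\end{equation}
which can be written as a linear program over a matroid polytope with $d$ extra variables. It assigns the vector $y=y(z)$ to the node.

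\begin{proposition}[Guarantee for one plan]\label{prop:plan}
For every $d$ and $\delta\in(0,1/24]$, there are $\eta$ and $\sigma\le\delta^4$ with the following property. Suppose that $\opt\le1$, that $O$ fits the plan, and that all estimates are accurate. Then some node has an independent set $X=\{x_1,\dots,x_h\}$ of distinct stand-ins with $c(x_i)\le\kappa_i$, and a vector $y\in P(\mat/X)$ supported on small candidates, such that
\[
\bar c(y)\le b+\delta\one,
\qquad
\bar F\Bigl(y+\sum_{i=1}^hp_i\one_{x_i}\Bigr)\ge\rs F(O)-\delta .
\]
\end{proposition}

Small candidates can be rounded with little change in cost. The slots with $p_i=1/2$ provide exact feasibility when $d=1$. Only one of their two stand-ins is kept, and the freed space absorbs all errors in the guessed costs. These two slots achieve ratio $1/3$, which is still above $\rs$.

\section{One Branch for All Prices}\label{sec:analysis}

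Throughout this section we assume the hypotheses of Proposition~\ref{prop:plan}. The \emph{gain} of a copy or stand-in is the increase in $\E F(R(S))$ when it is added. Let $G$ be the total gain of the stand-ins of a state. The first lemma shows that labels remain lower bounds on value when copies are discarded.

\begin{lemma}[Thinning]\label{lem:thin}
Every copy $e$ has gain between $(1-\zeta)v_e/m$ and $(1+\zeta)v_e/m$. If $z$ is a convex combination of $m$-colorable subsets of $A$, then $y(z)\in P(\mat)$ and
\begin{equation}\label{eq:growth}
v(z)\le2+4\|\bar c(z)\|_1 .
\end{equation}
If, in addition, the stand-ins are distinct and $y(z)$ vanishes on them, then
\[
\bar F\Bigl(y(z)+\sum_ip_i\one_{x_i}\Bigr)\ge G+(1-\zeta)v(z).
\]
\end{lemma}

We next define, for the analysis only, the amount by which prices pay for each light element of $O$. For $o\in O$, let
\[
\Delta_o(S)=\E\,F(o\mid R(S)\cup O_{<o}).
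\]
For $o\in\OL$, let $\hat o$ be an extra copy of $o$ whose weight is $4\zeta/m$ at every price. Let $\hat O$ be the set of these copies, and let $\hat O_{<o}$ contain those of light elements before $o$. Define the \emph{matroid price} and the \emph{credit} of $o$ by
\begin{align*}
\pi_o^\lambda(S)&=\frac1L\sum_{j=1}^m\gamma_j\Bigl(4\zeta-m\,W_j^\lambda(\hat o\mid A\cup\hat O_{<o})\Bigr),\\
g_o^\lambda(S)&=\lambda\cdot\bar c(o)+\pi_o^\lambda(S)-\Delta_o(S)+2\nu .
\end{align*}
We regard $g_o(S)$ as a vector indexed by $\grid$.

\begin{lemma}[Credits]\label{lem:credit}
For all $\lambda\in\grid$ and $o\in\OL$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $0\le\pi_o^\lambda\le4\zeta$ and $0\le\Delta_o\le F(o\mid O_{<o})\le\zeta$. As the state grows, $\pi_o^\lambda$ and $g_o^\lambda$ do not decrease.
\item $\sum_{o\in\OL}\pi_o^\lambda(S)\le W_m^\lambda(A)-\Psi^\lambda(A)$.
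\item During one pricing phase, $\sum_{o\in\OL}g_o^\lambda$ increases by at most $12m\zeta$.
\item If the pricing phase for $q$ passes $o$ in state $S$, then $\langle q,g_o(S)\rangle\ge0$.
\end{enumerate}
\end{lemma}

Consider the vector whose $\lambda$-coordinate is $\Psi^\lambda(A)-v(A)$ plus the credits collected so far. Test \eqref{eq:test} and part (d) say that, for any nonnegative direction $q$, the writer can keep this vector from decreasing in direction $q$. This is Blackwell's condition for approaching the nonnegative orthant \cite{blackwell}.

The right direction depends on $O$, so the tree tries every $q$. The remaining difficulty is timing. The writer can change $q$ only after it has made progress, and much of $O$ may arrive while it makes none. The analysis handles this by collecting credits \emph{in advance}. If a phase would pass part of $O$ while adding almost nothing, then part (c) shows that the current state nearly earns those credits already. We collect them, stay at the same node, and choose a new direction.

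\begin{lemma}[A node that is good for every price]\label{lem:node}
If $\sigma$ is small enough in terms of $d$ and $\eta$, then some node $S=(A,X)$ with $v(A)\le P$ has $h$ distinct independent stand-ins with $c(x_i)\le\kappa_i$, and satisfies
\begin{align}
\sum_{i=1}^h\Delta_{o_i}(S)&\le2G+3h\zeta,\label{eq:heavy}\\
W_m^\lambda(A)+\lambda\cdot b&\ge v(A)+\sum_{o\in\OL}\Delta_o(S)-3\eta\qquad\forall\lambda\in\grid.\label{eq:light}
\end{align}
\end{lemma}

Inequality \eqref{eq:light} holds for all prices with the same set $A$. Linear programming duality therefore turns it into one fractional store that nearly meets every budget, which gives Proposition~\ref{prop:plan}.

\section{Related Work}\label{sec:related}

\paragraph{Streaming under a matroid.}
Chakrabarti and Kale \cite{ck} obtained ratio $1/4$. The constant $\rs$ appears in the online algorithms of Chan et al.\ \cite{chan}, and Feldman et al.\ \cite{flnsz} attained it for general matroids in one pass. The use of fractional copies with probabilities scaled by marginal value comes from \cite{flnsz}. Our potential $\Psi^\lambda$ is a matroid-union form of the exponentially weighted prices used for allocation with free disposal \cite{fkmmp}, and it is related to the water levels of Hathcock et al.\ \cite{hathcock}. Guessing marginal values and branching over exchanges for a bounded number of elements follows Huang et al.\ \cite{hkmy}. We guess the scale of $\opt$ as in \cite{sieve}.

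\paragraph{Streaming under budgets.}
Density thresholds give ratios that decay like $1/d$, both for $d$ knapsacks \cite{yu} and for $d$ knapsacks combined with an independence system \cite{mjk}. Spaeh, Ene, and Nguyen \cite{spaeh} give constant ratios for small items when the options for an item arrive together and each option draws on its own budget. Offline, a matroid with a fixed number of knapsacks admits the same ratio $1-1/e-\varepsilon$ as a matroid alone \cite{cvz}. Our theorems are the one-pass counterpart of that result, and they use its rounding procedure.

\paragraph{Approachability and pacing.}
Blackwell's method \cite{blackwell} and related no-regret arguments are established tools for online packing with stochastic inputs \cite{ad}. Budget pacing can also be guided by a target spending schedule \cite{balseiro}. Our input is adversarial and no schedule is given. The new step is to show that a bounded number of guesses, timed by the writer's own progress, can replace this information even when the matroid later displaces earlier choices.

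\section{Scope and Limitations}\label{sec:scope}

\method\ establishes which ratio is achievable and is not meant for deployment. Its constants in $d$ and $\varepsilon$ are very large. Like the threshold-grid reference writer of \cite{memaudit}, it needs a value oracle and holds more than one store's worth of candidates during the pass. We do not determine the best ratio for a writer that must obey the budget at every moment.

Optimality is a worst-case statement about arbitrary arrival orders, and it rests on Theorem~\ref{thm:hard}. Our guarantees also hold when the representations of each experience arrive together, but we do not claim they are optimal in that case. For $d\ge2$, we do not cover exact feasibility in the presence of large items. Removing the logarithmic memory factors and treating nonmonotone objectives are left open.

\appendix

\section{Deferred Proofs}\label{app:proofs}

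Constants hidden in an unsubscripted $O(\cdot)$ depend only on $d$. We use the following rounding theorem.

\begin{theorem}[Swap rounding \cite{cvz}]\label{thm:round}
Given a point $y$ in a matroid polytope, one can sample in polynomial time an independent set $Y$ such that $\Pr[u\in Y]=y_u$ for all $u$, $\Pr[u,u'\in Y]\le y_uy_{u'}$ for all $u\ne u'$, and $\E f(Y)\ge\bar f(y)$ for every monotone submodular $f$.
\end{theorem}

We also use a simple bound. If $\opt\le1$ and $Y$ is an independent set of small candidates, then
\begin{equation}\label{eq:bins}
F(Y)\le1+2\|\bar c(Y)\|_1 .
\end{equation}
To see this, pack $Y$ sequentially into bins with $\bar c\le\one$, closing a bin when the next candidate does not fit. Since $\sigma\le1/2$, each closed bin has a coordinate above $1/2$. So there are at most $1+2\|\bar c(Y)\|_1$ bins. Each bin is feasible because $\theta\le1$, and $F$ is subadditive.

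\subsection{States and Credits}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
The gain of $e$ is $p_ea_S(u_e)=(v_e/m)\,a_S(u_e)/\tilde a$. We have $\tilde a\ge\nu$ and $|\tilde a-a_S(u_e)|\le\zeta\nu$, which gives the first claim.

For an $m$-colorable set, the vector that counts the copies of each candidate, divided by $m$, is an average of $m$ independent sets. Since $p_e\le1/m$ and $P(\mat)$ is convex and down-closed, $y(z)\in P(\mat)$. For the same reason $\bar c(y(z))\le\bar c(z)$.

Thin the activation process by keeping each activated copy $e$ independently with probability $z_e$. Reveal copies and stand-ins in the order in which they were added. At each step the thinned set is contained in the original one. By submodularity, copy $e$ contributes in expectation at least $z_e$ times its gain, and each stand-in contributes at least its gain. Distinct candidates appear independently, and by the union bound the copies produce $u$ with probability at most $y(z)_u$. Monotonicity now gives the last claim.

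The same argument with all stand-ins removed gives $\bar F(y(z))\ge(1-\zeta)v(z)$. Theorem~\ref{thm:round} and \eqref{eq:bins} give $\bar F(y(z))\le1+2\|\bar c(z)\|_1$. Since $\zeta\le1/2$, inequality \eqref{eq:growth} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:credit}]
We omit the superscript $\lambda$.

(a) The marginal of $\hat o$ in $W_j$ lies in $[0,4\zeta/m]$, and $\Gamma\le1\le L$. This bounds $\pi_o$. The other statements follow from the monotonicity and submodularity of $F$ and $W_j$.

(b) The marginals telescope, so
\begin{equation}\label{eq:tel}
\sum_{o\in\OL}\pi_o=\sum_{j=1}^m\omega_j\Bigl(\frac{4\zeta|\OL|}m-W_j(A\cup\hat O)+W_j(A)\Bigr).
\end{equation}
The set $\hat O$ is independent and can serve as one color class. Hence $W_j(A\cup\hat O)\ge W_{j-1}(A)+4\zeta|\OL|/m$. Summation by parts, with $\omega_{m+1}=1$, gives
\[
\sum_{o\in\OL}\pi_o\le\sum_{j=1}^m\omega_j\bigl(W_j(A)-W_{j-1}(A)\bigr)=W_m(A)-\Psi(A).
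\]

(c) A pricing phase adds label mass at most $2\zeta$. So each $W_j(A)$ increases by at most $8\zeta$, while $W_j(A\cup\hat O)$ does not decrease. By \eqref{eq:tel}, $\sum_o\pi_o$ increases by at most $8m\zeta$. Also,
\begin{equation}\label{eq:delta}
\sum_{o\in O}\Delta_o(S)=\E F(R(S)\cup O)-\E F(R(S)).
\end{equation}
This sum decreases by at most the total gain of the added copies, which is at most $4\zeta$. Every term is nonincreasing, so the same bound holds for the sum over $\OL$. The total is at most $12m\zeta$.

(d) Let $v$ be the label computed when $o$ is passed. Then
\[
\Delta_o(S)\le\min\{\zeta,a_S(o)\}\le v+\nu .
\]
If $v<\nu$, every coordinate of $g_o(S)$ is nonnegative and we are done. Otherwise a copy $e$ of $o$ failed test \eqref{eq:test}.

The copies $e$ and $\hat o$ differ only in weight, and the weight of $e$ is at most $4\zeta/m$. Lowering the weight of one element lowers $W_j$ by at most the same amount. Together with submodularity, this gives
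\[
mW_j(e\mid A)\ \ge\ mW_j(\hat o\mid A\cup\hat O_{<o})-4\zeta+\alpha v-\lambda\cdot\bar c(o).
\]
Multiply by $\gamma_j$ and sum over $j$. Using $\Gamma\alpha=1+L$ and $\Gamma\le L$, we obtain
\[
m\Psi(e\mid A)-v\ \ge\ Lv-\Gamma\,\lambda\cdot\bar c(o)-L\pi_o
\ \ge\ L\bigl(v-\lambda\cdot\bar c(o)-\pi_o\bigr)\ \ge\ -Lg_o .
\]
Multiply by $q_\lambda$ and sum over $\grid$. The left side becomes nonpositive because the test failed. Hence $\langle q,g_o(S)\rangle\ge0$.
\end{proof}

\subsection{The Good Branch}

\begin{proof}[Proof of Lemma~\ref{lem:node}]
Choose $\sigma\le\eta$ so that
\begin{equation}\label{eq:sigma}
N(d\Lambda+7)\sigma\le\beta,\qquad
20Nm\sigma\le\beta,\qquad
24Nm(D/\beta+1)\sigma\le\eta^2/2 .
\end{equation}
We walk down the tree while \emph{booking} the elements of $O$ in arrival order. We start at the root with nothing booked and maintain two invariants.
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
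\item The booked elements form an initial segment of $O$. This segment contains every element of $O$ passed on the way to the current node.
\item There is one stand-in for each booked heavy element. The stand-ins and the unbooked heavy elements are $h$ distinct candidates that form an independent set.
\end{enumerate}
Each light element $o$ is booked at some state $S_o$ on the walk. Define the \emph{ledger} $s\in\mathbb{R}^{\grid}$ by
\[
s_\lambda=\Psi^\lambda(A)-v(A)+\sum_{o\in\OL\text{ booked}}g_o^\lambda(S_o).
\]
Initially $s=0$. Write $s^-=(-s)_+$. We will show by induction that after every step
\begin{equation}\label{eq:inv}
\|s^-\|_2\le\eta\qquad\text{and}\qquad v(A)\le P .
\end{equation}
In particular, the current node always starts all of its phases.

\medskip\noindent\emph{Heavy steps.}
Suppose the first unbooked element is $o_i$, and let $S$ be the current state. Let $\tau$ be the largest multiple of $\zeta$ that is at most $a_S(o_i)-\xi$. Then $\tau\in[-\zeta,1]$. Put $I=X\cup\{o_{i+1},\dots,o_h\}$. By (I2), $I$ has rank $h-1$ and does not span $o_i$.

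By (I1), the search phase for $\tau$ starts no later than $o_i$. If its list reaches size $h$ before $o_i$ is processed, the list contains a candidate outside the span of $I$. Otherwise $o_i$ is processed and satisfies both the cost test and the threshold test. The list then spans $o_i$, so it again contains a candidate outside the span of $I$.

Move to the child in which that candidate is $x_i$, and book $o_i$. This preserves (I2). It preserves (I1) because $x_i$ arrives no later than $o_i$. The ledger does not change. Moreover,
\[
a_S(x_i)\ge\tau-\xi\ge a_S(o_i)-3\zeta,
\]
and the gain of $x_i$ is at least $a_S(x_i)/2$. In every later state, $\Delta_{o_i}\le a_S(o_i)$. Summing over $i$ proves \eqref{eq:heavy} at the end of the walk.

\medskip\noindent\emph{Light steps.}
Suppose the first unbooked element is light. Consider the run of unbooked light elements up to the next heavy element or the end of $O$. Let $Z$ be the shortest initial segment of this run with
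\[
\sum_{o\in Z}\|g_o(S)\|_1\ge\beta,
\]
or the whole run if there is no such segment. By Lemma~\ref{lem:credit}(a) and \eqref{eq:sigma}, each term is at most $N(d\Lambda\sigma+7\zeta)\le\beta$. So the sum is at most $2\beta$.

Round each coordinate of $s^-$ down to a multiple of $\beta$, and call the result $q$. By \eqref{eq:inv}, the current node runs a pricing phase for $q$. There are two cases.
\begin{itemize}[leftmargin=*]
\item \emph{Stay.} The phase passes every element of $Z$. We remain at the current node and book all of $Z$ with $S_o=S$.
\item \emph{Move.} The phase creates its child $S'$ before passing all of $Z$. We move to $S'$ and book the passed elements of $Z$ with $S_o=S'$.
\end{itemize}
Both cases preserve (I1) and (I2). Let $t$ be the change in the ledger.

In a stay, $\|t\|_1\le2\beta$. By Lemma~\ref{lem:credit}(d), each $o\in Z$ has nonnegative $q$-weighted credit when the phase passes it. By (a), this remains true when the phase passes the last element of $Z$. By (a) and (c), evaluating these credits at $S$ instead lowers their sum by at most $12m\zeta$ in each coordinate. Hence
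\[
\langle q,t\rangle\ge-12Nm\zeta .
\]

In a move, every added copy satisfies \eqref{eq:test}. By (a) and (d), every newly booked element has $\langle q,g_o(S')\rangle\ge0$. Hence $\langle q,t\rangle\ge0$. A copy $e$ changes $\Psi^\lambda(A)-v(A)$ by at most $4v_e/m$ in absolute value. Using (a), (c), and \eqref{eq:sigma}, we get
\[
\|t\|_1\le8N\zeta+2\beta+12Nm\zeta\le3\beta .
\]

\medskip\noindent\emph{The induction.}
Assume that \eqref{eq:inv} held before the latest step and at all earlier times. After the step, $v(A)\le P+1$, and therefore $W_m^\lambda(A)\le4(P+1)$.

We bound the sum of the absolute values of all contributions made so far to one ledger coordinate. Copies contribute at most $4(P+1)$. The cost terms of booked credits contribute at most $\lambda\cdot b\le2d\Lambda$. Their matroid prices contribute at most $4(P+1)$, by Lemma~\ref{lem:credit}(a) and (b). The terms $\Delta_o$ contribute at most $\sum_oF(o\mid O_{<o})=F(O)\le1$. The terms $2\nu$ contribute at most $2\zeta\le1$, since $|O|\le K$.

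Over all $N$ coordinates, the total is at most $D$. This has two consequences. First, $\sum\|t\|_1\le D$, where the sum is over all steps so far. Second, there have been at most $D/\beta+h+1$ stays, because each stay either books credits of total norm at least $\beta$ or finishes one of at most $h+1$ runs.

The number $\|(s+t)^-\|_2$ is the distance from $s+t$ to the nonnegative orthant. It is at most the distance from $s+t$ to $s_+$, which is $\|t-s^-\|_2$. Since $\|s^--q\|_\infty\le\beta$ and $\|t\|_1\le3\beta$,
\[
\|(s+t)^-\|_2^2
\le\|s^-\|_2^2-2\langle s^-,t\rangle+\|t\|_2^2
\le\|s^-\|_2^2-2\langle q,t\rangle+5\beta\|t\|_1 .
\]
Sum this over all light steps so far. Using $(h+1)\zeta\le\sigma$ and \eqref{eq:sigma}, the current ledger satisfies
\[
\|s^-\|_2^2\le24Nm\zeta\,(D/\beta+h+1)+5\beta D\le\eta^2 .
\]

To restore the bound on $v(A)$, use the grid point $\lambda^\circ=16\cdot\one$. By \eqref{eq:growth} and $\alpha<4$, we have $W_m^{\lambda^\circ}(A)\le8$. Lemma~\ref{lem:credit}(a) and (b) then give
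\[
-1\le s_{\lambda^\circ}\le W_m^{\lambda^\circ}(A)-v(A)+\lambda^\circ\cdot b+2\zeta\le9+32d-v(A).
\]
Thus $v(A)\le P$, which completes the induction.

\medskip\noindent\emph{The end of the walk.}
Every step books an element or increases $v(A)$ by at least $\zeta$. So the walk reaches a node $S$ at which all of $O$ is booked. By (I2), this node has $h$ distinct independent stand-ins. By \eqref{eq:inv} and Lemma~\ref{lem:credit}(a) and (b), every $\lambda\in\grid$ satisfies
\begin{align*}
-\eta\le s_\lambda
&\le\Psi^\lambda(A)-v(A)+\sum_{o\in\OL}g_o^\lambda(S)\\
&\le W_m^\lambda(A)+\lambda\cdot b-v(A)-\sum_{o\in\OL}\Delta_o(S)+2\zeta .
\end{align*}
Since $\zeta\le\eta$, this proves \eqref{eq:light}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plan}]
Take the node from Lemma~\ref{lem:node}, and put
\[
T=v(A)+\sum_{o\in\OL}\Delta_o(S)\ge0 .
\]
By Lemma~\ref{lem:thin}, $\E F(R(S))\le G+v(A)+\zeta P$. Monotonicity, \eqref{eq:delta}, and \eqref{eq:heavy} give
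\begin{equation}\label{eq:upper}
F(O)\le\E F(R(S))+\sum_{o\in O}\Delta_o(S)\le3G+T+O(\eta).
\end{equation}

By matroid augmentation, an independent set becomes independent in $\mat/X$ after deleting at most $h$ elements. Apply this to each color class of a set attaining $W_m^\lambda(A)$. Each copy has weight at most $4\zeta/m$, so at most $4h\zeta\le4\eta$ weight is lost. Discarding copies of weight zero and using \eqref{eq:light}, we get
\[
\max_{z\in\mathcal{Z}}\bigl[\alpha v(z)+\lambda\cdot(b-\bar c(z))\bigr]\ge T-7\eta
\qquad\forall\lambda\in\grid .
\]
Rounding an arbitrary $\lambda\in[0,\Lambda]^d$ up to the grid increases the left side by at most $2d\eta$. So the left side is at least $T-O(\eta)$ on the whole box.

The bracket is affine in each of $z$ and $\lambda$, and its minimum over the box is the objective of \eqref{eq:lp}. By the minimax theorem, an optimizer $z$ of \eqref{eq:lp} satisfies
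\begin{equation}\label{eq:dual}
\alpha v(z)-\Lambda\chi\ge T-O(\eta),
\qquad\text{where }\chi=\|(\bar c(z)-b)_+\|_1 .
\end{equation}
By \eqref{eq:growth}, $\alpha v(z)\le8+32d+16\chi$. Since $\Lambda-16=1/\eta$ and $T\ge0$, it follows that $\chi=O(\eta)$ and $v(z)=O(1)$.

The vector $y=y(z)$ lies in $P(\mat/X)$, by the averaging argument in the proof of Lemma~\ref{lem:thin}. It satisfies $\bar c(y)\le\bar c(z)\le b+O(\eta)\one$. Finally, Lemma~\ref{lem:thin}, the bound $\alpha>3$, and inequalities \eqref{eq:dual} and \eqref{eq:upper} give
\[
\alpha\,\bar F\Bigl(y+\sum_ip_i\one_{x_i}\Bigr)
\ge3G+\alpha v(z)-O(\eta)\ge F(O)-O(\eta).
\]
Since $1/\alpha=\rs-O(\eta)$, it suffices to choose $\eta$ small in terms of $d$ and $\delta$, and then $\sigma\le\min\{\eta,\delta^4\}$ satisfying \eqref{eq:sigma}.
\end{proof}

\subsection{Rounding and Choosing a Plan}

\begin{lemma}[Rounding]\label{lem:round}
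From the node of Proposition~\ref{prop:plan}, one can sample in polynomial time an independent set $J$ with $\E F(J)\ge\rs F(O)-O(\delta)$ such that, always,
\[
c(J)\le\sum_{i\text{ kept}}\kappa_i+\theta(b+2\delta\one).
\]
Here every slot with $p_i=1$ is kept. If there are two slots with $p_i=1/2$, exactly one of them is kept.
\end{lemma}

\begin{proof}
Round $y$ to an independent set $Y$ of $\mat/X$ by Theorem~\ref{thm:round}. If two slots have $p_i=1/2$, delete one of their stand-ins uniformly at random, independently of $Y$. Let $X'$ be the remaining stand-ins. By submodularity, keeping exactly one of two elements at random is at least as valuable in expectation as keeping each independently with probability $1/2$. Hence
\[
\E F(X'\cup Y)\ge\bar F\Bigl(y+\sum_ip_i\one_{x_i}\Bigr)\ge\rs F(O)-\delta .
\]

All candidates in the support of $y$ are small, and $\bar c(y)\le3\cdot\one$. By negative correlation, each coordinate of $\bar c(Y)$ has variance at most $3\sigma$. Let $\mathcal{B}$ be the event that some coordinate exceeds its mean by more than $\delta$. By Chebyshev's inequality, $\Pr[\mathcal{B}]\le3d\sigma/\delta^2\le3d\delta^2$.

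Output $J=X'$ on $\mathcal{B}$, and $J=X'\cup Y$ otherwise. The cost bound then holds. By \eqref{eq:bins} and the variance bound, $\E[F(Y)^2]=O(1)$. By subadditivity and Cauchy--Schwarz, the expected loss is at most $\E[F(Y)\one_{\mathcal{B}}]=O(\delta)$.
\end{proof}

\begin{lemma}[Few plans suffice]\label{lem:plans}
For each $\theta\in(0,1]$ there is an explicit family of $O_{d,\delta}(1)$ plans with scale $\theta$ and with $1/\zeta=O_{d,\delta}(1)$, for which the following holds. Let $\opt\le1$ and let $O$ be feasible. Suppose that either
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\theta=1$; or
\item $d=1$ and a costliest element $o^*$ of $O$ satisfies $1-c(o^*)\le\theta$.
\end{enumerate}
Then $O$ fits a plan in the family with
\begin{equation}\label{eq:caps}
\sum_i\kappa_i+\theta b\le c(O)+\delta\theta\one .
\end{equation}
We may require that all $p_i=1$. In case (ii) with $|O|\ge2$, we may instead require that two costliest elements of $O$ occupy slots with $p_i=1/2$.
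\end{lemma}

\begin{proof}
Put $H_0=\lceil d/\sigma\rceil+3$. Choose $H_1$ so that $\sum_{H=H_0}^{H_1}\sigma/(3H)>1$. For each integer $H\in[H_0,H_1]$, the family contains all plans with
\[
\zeta=\frac{\sigma}{3H},\qquad h\le2H,\qquad b,\ \kappa_i/\theta\in(\zeta\mathbb{Z}\cap[0,2])^d,
\]
and every allowed choice of the $p_i$. If $d=1$, we also allow caps of the form $1-\theta x$ with $x\in\zeta\mathbb{Z}\cap[0,1]$.

The increments $F(o\mid O_{<o})$ sum to at most $1$. Sort them in decreasing order and pad the list with zeros. By the choice of $H_1$, for some $H\in[H_0,H_1]$ the $H$-th increment is at most $\zeta=\sigma/(3H)$.

Declare an element heavy if its increment exceeds $\zeta$ or it is not small. In case (ii), also declare $o^*$ and a second costliest element, if there is one, heavy. The set $O$ in case (i), and the set $O\setminus\{o^*\}$ in case (ii), has $\bar c\le\one$. So at most $d/\sigma$ of its members are not small. Hence $h\le2H$ and $(h+1)\zeta\le\sigma$.

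Round $\bar c(\OL)$ and each $\bar c(o_i)$ up to multiples of $\zeta$ to obtain $b$ and $\kappa_i/\theta$. For $o^*$ in case (ii), use instead the cap
\[
1-\zeta\theta\Bigl\lfloor\frac{1-c(o^*)}{\zeta\theta}\Bigr\rfloor\in[c(o^*),\,c(o^*)+\zeta\theta].
\]
The total rounding error in each coordinate is at most $(h+1)\zeta\theta\le\delta\theta$.
\end{proof}

\begin{lemma}[Trimming]\label{lem:trim}
Fix one cost coordinate. Suppose $J'\subseteq J$ has total cost at least $\tau$, and each element of $J'$ costs at most $\kappa$, where $0<\kappa\le\tau/2$. Then one can delete from $J$ a subset of $J'$ of cost at least $\kappa$ while losing at most $(4\kappa/\tau)F(J)$.
\end{lemma}

\begin{proof}
Greedily form disjoint groups in $J'$, each of cost in $[\kappa,2\kappa)$. There are at least $(\tau-\kappa)/(2\kappa)\ge\tau/(4\kappa)$ groups. By submodularity, the losses from deleting the groups individually sum to at most $F(J)$. Delete a group with the smallest loss.
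\end{proof}

\subsection{Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We may assume $\opt>0$. Let $\mu$ be the largest singleton value seen so far, including the current candidate. For every $V\in\{2^j:j\in\mathbb{Z}\}$ with $\mu\le V\le K\mu/\delta$, run \method\ on $F/V$ for all plans of Lemma~\ref{lem:plans} with $\theta=1$. Start these runs when $V$ enters the interval, and discard them when it leaves. At most $O(\log(K/\delta))$ guesses are active at once, which gives the memory bound.

In each active run, every sampled marginal lies in $[0,1]$. By Hoeffding's inequality, $O(\xi^{-2}\log(2/p))$ samples make an estimate accurate except with probability $p$. Each arrival needs $O_{d,\delta}(K\log(2K))$ estimates. At the $i$-th arrival, we choose $p$ so that their failure probabilities sum to at most $\delta/(2i^2)$. Then all estimates are accurate with probability at least $1-\delta$, and the running time is polynomial.

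At the end, apply the rounding procedure of Lemma~\ref{lem:round}, with fresh randomness, to every node that has a vector $y$. Return the most valuable resulting set with cost at most $(1+3\delta)\one$, or the empty set if there is none.

Consider the guess $V\in[\opt,2\opt)$. It is active at the end, because then $\mu\le\opt\le K\mu$. Every candidate that arrived before its runs started has value less than $\delta V/K$. Let $O$ be an optimal store with those candidates removed. After dividing $F$ by $V$, we have
\[
\tfrac12<\opt\le1,\qquad F(O)\ge\opt-\delta .
\]
By Lemma~\ref{lem:plans}(i), $O$ fits one of the plans. If all estimates are accurate, then Proposition~\ref{prop:plan}, Lemma~\ref{lem:round}, and \eqref{eq:caps} give an independent set $J$ with $c(J)\le(1+3\delta)\one$ and expected value at least $\rs F(O)-O(\delta)$. The output therefore has expected value at least $(\rs-O(\delta))\opt$.

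Now suppose every cost coordinate is at most $3\delta$. For each violated budget in turn, apply Lemma~\ref{lem:trim} with $J'=J$, $\kappa=3\delta$, and $\tau=1$. This makes the output feasible and loses at most a $12d\delta$ fraction of its value. Choosing $\delta$ small in terms of $d$ and $\varepsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Use the same writer, but run the plans for every scale $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge c_{\min}$. This multiplies the memory and the number of estimates by $O(\log(2/c_{\min}))$. Also retain the best singleton. Return the most valuable feasible set among that singleton and the rounded sets.

Choose $V$ and $O$ as in the previous proof, and condition on all estimates being accurate. If $|O|\le1$, the singleton has value at least $F(O)$. Otherwise, let $o^*$ be a costliest element of $O$, and let $c_2$ be the largest cost in $O\setminus\{o^*\}$. Since $1-c(o^*)\ge c_{\min}$, one of the scales satisfies
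\[
\theta/2<1-c(o^*)\le\theta .
\]
Hence Lemma~\ref{lem:plans}(ii) applies to $O$ and to every subset of $O$ containing $o^*$. By Lemma~\ref{lem:round} and \eqref{eq:caps}, the cost of the rounded set exceeds that of the comparison store by at most $3\delta\theta$, less the cap of any slot that is not kept. We save $3\delta\theta$ in each of three cases.

\emph{Case 1: $c_2\ge3\delta\theta$.} Use the plan in which the two costliest elements have $p_i=1/2$. The slot that is not kept has cap at least $c_2$. So $c(J)\le c(O)+3\delta\theta-c_2\le1$.

\emph{Case 2: $c(O\setminus\{o^*\})\le\theta/4$.} Then $c(O)\le1-\theta/4\le1-3\delta\theta$. The plan with all $p_i=1$ gives $c(J)\le1$.

\emph{Case 3: neither holds.} Apply Lemma~\ref{lem:trim} to $O$, with the subset $O\setminus\{o^*\}$, $\kappa=3\delta\theta$, and $\tau=\theta/4$. This is allowed because $\delta\le1/24$. We obtain $O'\subseteq O$ with
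\[
o^*\in O',\qquad c(O')\le1-3\delta\theta,\qquad F(O')\ge(1-48\delta)F(O).
\]
The plan for $O'$ with all $p_i=1$ gives $c(J)\le1$.

In every case, some rounded set is feasible and has expected value at least $(\rs-O(\delta))\opt$. Inaccurate estimates cost a further factor of at most $1-\delta$. Taking $\delta$ small enough proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For achievability, use Theorem~\ref{thm:one} with $c_{\min}=1/B$. Estimates can be sampled to accuracy $\xi/2$ and rounded to multiples of $\xi/2$, so every retained number has polylogarithmic bit length. If the final computation must also respect the memory bound, replace it by exhaustive search over the retained candidates. This can only improve the output.

For the upper bound, take an instance of rank $k$ from Theorem~\ref{thm:hard}. Treat its parts as experiences, give every candidate unit cost, and set $B=K=k$. Unweighted coverage is a \memaudit\ objective with binary coverage rows, and the budget excludes no independent set. Hence no writer with the stated memory guarantees $\rs+\varepsilon$.

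The scaled costs $1/k$ are arbitrarily small, and the budget can be repeated $d$ times. So the same instances show that the ratio in Theorem~\ref{thm:many} is optimal, both with small items and with slack.
\end{proof}

\end{document}
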